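# Tight Complexity of Reshuffled Min-Max Optimization with Inexact Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal point with random reshuffling (SPPRR) was introduced by Yu, Lin, Mazumdar and Jordan for the convex-concave finite sums of Wasserstein distributionally robust learning. It approximates each proximal step by $M$ fixed-point iterations. Its analysis takes $M\asymp\log(1/\epsilon)$, while its experiments take $M=2$, which is the extragradient method. We determine how many iterations are needed. For Lipschitz and $(1/\epsilon)$-smooth components and every $M\ge2$, the worst-case number of updates is $\Theta(\epsilon^{-2-2/(2M-1)})$, although sampling with replacement needs only $O(\epsilon^{-2})$. Reshuffled extragradient therefore has complexity $\Theta(\epsilon^{-8/3})$, and the logarithm in the complexity of SPPRR cannot be removed. We also show that exact proximal steps attain the optimal $O(\epsilon^{-2})$ complexity without any smoothness. Our upper bounds hold for the full duality gap, whereas the earlier guarantee concerns a surrogate that can understate suboptimality. The main tools are a second-moment inequality for random permutations and a smooth game that amplifies small changes in the data order.

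## 1 Introduction

Large min-max problems in machine learning are usually solved by sweeping through the data in a freshly shuffled order. When the number of samples $n$ is large and only a few sweeps are affordable, one wants guarantees that do not deteriorate with $n$.

Yu et al. (2021) obtained such a guarantee for SPPRR. The method takes one proximal step per component and computes it by $M$ fixed-point iterations. They bound its cost by
$$O\left(\left(\frac{\ell D^2}{\epsilon}+\frac{G^2D^2}{\epsilon^2}\right)\log\frac1\epsilon\right) \tag{1}$$
gradient evaluations, where the components are $G$-Lipschitz and $\ell$-smooth and $D$ bounds the initial distance to a solution. The logarithm is the length of the inner loop.

There are good reasons to expect that this loop is an artifact of the proof. Two fixed-point iterations suffice for deterministic problems (Nemirovski, 2004). One suffices for min-max problems under independent sampling (Nemirovski et al., 2009), and one suffices for smooth convex minimization under reshuffling (Nagaraj et al., 2019). We show that the loop is nevertheless necessary for min-max problems under reshuffling, and we compute what each additional iteration gains.

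**Contributions.**

1. We prove that $T$ exact reshuffled proximal steps give an expected duality gap of at most $13GD/\sqrt T$, for every $n$ and without smoothness. The bound (1) concerns only the gap against one fixed saddle point.

2. We bound the loss caused by stopping after $M$ iterations. In particular, about $\frac12\log_2\min\{n,T\}$ iterations are enough.

3. We prove a matching lower bound at $\ell=G^2/\epsilon$, where the two terms of (1) balance. It holds for every constant step size, every data order, and even the fixed-saddle-point gap. For $G=D=1$, the worst-case numbers of updates are as follows.

| Sampling | $M=1$ | $M=2$ | $M=3$ | general $M\ge2$ | exact step |
|---|---|---|---|---|---|
| With replacement | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Reshuffling | $\epsilon^{-4}$, up to logarithms | $\epsilon^{-8/3}$ | $\epsilon^{-12/5}$ | $\epsilon^{-2-2/(2M-1)}$ | $\epsilon^{-2}$ |

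**Organization.** Section 2 reviews earlier work. Section 3 describes the problem, the algorithm and the optimality criteria. Section 4 states the results, and Section 5 concludes. The appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean and $\mathcal P_{\mathcal U}$ is the projection onto $\mathcal U$. Constants hidden in $O$, $\Omega$ and $\Theta$ are universal. In particular, they do not depend on $M$.

## 2 Related Work

**Random reshuffling (RR).** Nagaraj et al. (2019) analyzed RR for smooth convex minimization by coupling two permutations that differ in one swap. Yu et al. (2021) adapted this coupling to proximal steps, and we use it too. For smooth convex minimization, RR is now known to match or improve on the with-replacement rate for any number of epochs (Liu, 2026).

For min-max problems, Das et al. (2022) treat the strongly monotone case, including exact proximal steps. Reshuffled extragradient methods are studied by Emmanouilidis et al. (2024), Chae et al. (2024) and Medyakov et al. (2025); see Emmanouilidis (2027) for a survey. To our knowledge, no earlier result bounds the full duality gap under RR independently of both $n$ and $\ell$. The divergence example of Chae et al. (2024) has nonmonotone components and also defeats sampling with replacement. Our components are convex-concave, and the slowdown is caused by the sampling rule.

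**Instability.** Koren et al. (2022) proved an $\Omega(n^{-1/4})$ lower bound for one reshuffled pass of the subgradient method on nonsmooth convex functions. We borrow their plan of storing the history in the iterate and letting previously visited components penalize it. Their mechanism needs discontinuous subgradients. Ours must work with $\eta\ell\ll1$ and survive the inner iterations. The square-root accumulation of errors in our upper bound parallels Bassily et al. (2020).

**Weak and strong gaps.** Stability of the iterates controls the gap against a fixed comparator (Farnia and Ozdaglar, 2021; Lei et al., 2021). Moving the maximum inside the expectation is a known difficulty (Ozdaglar et al., 2022). Bassily et al. (2023) overcome it in private optimization by recursive regularization. We leave the algorithm unchanged and use a stronger stability property of proximal steps.

## 3 Preliminaries

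We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ L(x,y)=\frac1n\sum_{i=1}^nL_i(x,y),$$
and write $u=(x,y)\in\mathcal U=\mathcal X\times\mathcal Y$.

**Assumption 3.1.** The sets $\mathcal X,\mathcal Y$ are compact convex subsets of Euclidean spaces, and $\mathcal U$ has diameter at most $D$. Each $L_i$ is convex-concave and $G$-Lipschitz on $\mathcal U$.

**Assumption 3.2.** Each $L_i$ is differentiable. On $\mathcal U$, the operator $F_i=(\nabla_xL_i,-\nabla_yL_i)$ is $\ell$-Lipschitz and satisfies $\|F_i\|\le G$.

Yu et al. (2021, Theorem 4.10) state (1) for their robust learning model. Their proof uses only convex-concavity and the two bounds on $F_i$.

**SPPRR.** Let $i_1,\dots,i_T$ be the first $T$ entries of a concatenation of independent uniform permutations of $[n]$. Each permutation is one epoch, and the last epoch may be incomplete. Given $u_0\in\mathcal U$ and a step size $\eta>0$, update $t$ computes
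$$w_0=u_{t-1},\qquad w_{m+1}=\mathcal P_{\mathcal U}\big(u_{t-1}-\eta F_{i_t}(w_m)\big)\quad(0\le m<M),\qquad u_t=w_M. \tag{2}$$
The output is $\bar u=\frac1T\sum_{t=1}^Tu_t$. The case $M=1$ is gradient descent ascent, and $M=2$ is same-sample extragradient.

In the *exact* method, $u_t$ is the saddle point on $\mathcal U$ of
$$L_{i_t}(x,y)+\tfrac1{2\eta}\|x-x_{t-1}\|^2-\tfrac1{2\eta}\|y-y_{t-1}\|^2 .$$

**Optimality criteria.** For $u=(x,y)$ and $v=(x',y')$, put
$$\varphi_i(u,v)=L_i(x,y')-L_i(x',y),\qquad \varphi=\frac1n\sum_i\varphi_i .$$
These functions are antisymmetric, and they are convex and $2G$-Lipschitz in $u$. Given a saddle point $u^\star$, define
$$\operatorname{Gap}(u)=\max_{v\in\mathcal U}\varphi(u,v),\qquad \Delta(u)=\varphi(u,u^\star)\le\operatorname{Gap}(u).$$
The duality gap bounds the primal suboptimality $\max_yL(x,y)-L(u^\star)$. The criterion $\Delta$ used in (1) does not. For $L=xy$ on $[-1,1]^2$, it vanishes identically.

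**Remark 3.3.** The distinction matters in the robust learning model itself. In the notation of Yu et al. (2021), take the samples $(e_1,1)$ and $(e_2,1)$, with $\Psi(t)=\log(2\cosh t)$, $\kappa=1/4$ and $\delta=1/8$. The objective is
$$-\frac\lambda8+\frac12\sum_{i=1}^2\Big[\Psi(\beta_i)+\gamma_i\Big(\beta_i-\frac\lambda4\Big)\Big],\qquad \|\beta\|\le\frac\lambda2,\quad\|\gamma\|_\infty\le1 .$$
If $\tanh b=1/2$, then $\lambda^\star=4b$, $\beta^\star=(b,b)$, $\gamma^\star=(-\frac12,-\frac12)$ is a saddle point. Replace $\beta^\star$ by $(b+s,b-s)$ with $0<s\le b$. Then $\Delta\le s^2/2$, because $\Psi''\le1$. Testing $\gamma=(0,-1)$ shows that the excess robust risk is at least $s/2$. Hence the implication from $\Delta\le\epsilon$ to $\epsilon$-optimality in their Proposition 4.5 fails for arbitrarily small $\epsilon$.

We therefore prove upper bounds for $\operatorname{Gap}$ and lower bounds for $\Delta$.

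## 4 Main Results

### 4.1 Exact Proximal Steps and the Duality Gap

**Theorem 4.1.** Under Assumption 3.1, for all $n$, $T$ and $\eta$, the exact method satisfies
$$\mathbb E[\operatorname{Gap}(\bar u)]\le \mathcal E(\eta,T):=\frac{D^2}{2\eta T}+12\eta G^2+\frac{8GD}{\sqrt T}.$$
For $\eta=D/(5G\sqrt T)$, this is at most $13GD/\sqrt T$.

No method with a component proximal oracle has a better rate uniformly in $n$ and the dimension (Woodworth and Srebro, 2016).

The swap coupling shows that exchanging two indices moves each iterate by $O(\eta G)$. This controls $\mathbb E[\varphi(\bar u,v)]$ for a fixed $v$, but the maximizing $v$ depends on the permutations. Our proof also uses *firm* nonexpansiveness, which implies that a swap changes the entire sequence of update directions by only $O(G)$ in $\ell_2$. A second-moment inequality then shows that the sampling error grows no faster than a martingale would.

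### 4.2 Fixed-Point Iteration Meets Random Reshuffling

**Theorem 4.2.** Under Assumptions 3.1 and 3.2, for all $n$, $T$, $\eta$ and $M\ge1$, SPPRR satisfies
$$\mathbb E[\operatorname{Gap}(\bar u)]\le\mathcal E(\eta,T)+(\eta\ell)^{M-1}\min\left\{6\eta G^2\sqrt T,\ \sqrt n\Big(9\eta G^2+\frac{6GD}{\sqrt T}\Big)\right\}.$$

**Remark 4.3.** If $\eta\ell\le1/2$ and $M\ge1+\frac12\log_2\min\{n,T\}$, the bound is at most $2\mathcal E(\eta,T)$. This gives the guarantee of Yu et al. (2021) for the full duality gap, with a shorter inner loop. For $M=2$ and $\eta=D/(5G\sqrt T)$, the bound is $O((GD+\ell D^2)/\sqrt T)$. Two iterations therefore suffice whenever $\ell=O(G/D)$.

**Remark 4.4.** In the robust learning model, restrict $\lambda$ to a bounded interval containing $\lambda^\star$. Theorem 4.2 then bounds the actual excess robust risk. In that model the diameter is at least $2\sqrt n$, since $\gamma\in[-1,1]^n$. Throughout this paper, independence of $n$ is meant for given $G$, $D$ and $\ell$.

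Under independent sampling, the standard argument needs no condition on $M$.

**Proposition 4.5.** Under Assumptions 3.1 and 3.2, if the indices in (2) are independent and uniform, then for every $M\ge1$,
$$\mathbb E[\operatorname{Gap}(\bar u)]\le \frac{D^2}{2\eta T}+6\eta G^2+\frac{GD}{\sqrt T}.$$

### 4.3 A Matching Lower Bound

**Theorem 4.6.** There is a universal constant $c\in(0,1)$ with the following property. Let $G,D,\ell,\eta>0$ and $n\ge2$. Let $M,S\ge1$ be integers with $M\ge2$ or $S=1$. Define
$$q=\frac1{50}\min\Big\{\eta\ell,\frac1S\Big\},\qquad R=\frac{q^{M-1}}S\min\Big\{\eta G\sqrt n,\frac DS\Big\},$$
and suppose that
$$q\ge 26\log_2(n)/\sqrt n. \tag{3}$$
Then there are a problem satisfying Assumptions 3.1 and 3.2, a saddle point and an initial point such that, after $S$ epochs of (2) with any sequence of permutations,
$$\Delta(\bar u)\ge c\min\{GR,\ \ell R^2\}.$$

In the hard problem, both players carry a vector that records the order of the indices. Each update appends a tensor power of that vector to it. Any discrepancy between two histories therefore grows exponentially. Each component also has a private scalar, whose value distinguishes the last inner iteration from the earlier ones. The appending force acts only at the last iteration, so the inner loop cannot correct for it.

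Let $T_M(\epsilon)$ be the smallest $T$ with the following property: for every $n$, some constant step size gives $\mathbb E[\operatorname{Gap}(\bar u)]\le\epsilon$ for all initial points and all $n$-component problems satisfying Assumptions 3.1 and 3.2 with $\ell=G^2/\epsilon$. Up to a constant, this is the largest $\ell$ for which (1) promises $O(G^2D^2/\epsilon^2)$ updates.

**Theorem 4.7.** Let $A=GD/\epsilon\ge4$. For every $M\ge2$,
$$T_M(\epsilon)=\Theta\big(A^{2+\frac2{2M-1}}\big).$$
For $M=1$, we have $\Omega(A^4/\log^2A)\le T_1(\epsilon)\le O(A^4)$. Consequently, the best gradient complexity of SPPRR is
$$\min_{M\ge1}\,M\,T_M(\epsilon)=\Theta(A^2\log A).$$
The same statements hold with $\Delta$ in place of $\operatorname{Gap}$.

**Remark 4.8.** Take $\ell=G^2/\epsilon$, the step size $\eta=\epsilon/(4G^2)$ of Yu et al. (2021), and $T=n\asymp A^2$. Sampling with replacement gives a gap of $O(\epsilon)$. Under reshuffling, for fixed $M$ and all sufficiently small $\epsilon$, Theorem 4.6 gives $\Delta(\bar u)=\Omega(200^{-M}GD)$. This does not tend to zero with $\epsilon$.

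## 5 Conclusions

Reshuffled proximal steps attain the optimal duality gap on nonsmooth convex-concave sums. Replacing them by any fixed number of fixed-point iterations loses a polynomial factor in the worst case, and we have identified its exponent.

The lower bounds concern constant step sizes and uniform averaging. The hard problems are general convex-concave games whose dimension is exponential in $n\log n$. They are not instances of the robust generalized linear model. The sharp dependence on the number of epochs remains open, as does the sharp complexity for $G/D\ll\ell\ll G^2/\epsilon$.

## A Postponed Proofs in Subsections 4.1 and 4.2

We treat the two methods together. Put $r=0$ for the exact method and $r=\eta G(\eta\ell)^{M-1}$ for (2). Define
$$B=4G+3r\sqrt n/\eta .$$
The *direction* of an update from $u$ to $u^+$ is $g=(u-u^+)/\eta$.

### A.1 Technical Lemmas

**Lemma A.1.** An update with component $i$ has the following properties.

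(a) $\|g\|\le G$.

(b) $\varphi_i(u^+,v)\le\langle g,u^+-v\rangle+3Gr$ for all $v\in\mathcal U$.

(c) If a second update with the same component maps $\tilde u$ to $\tilde u^+$ with direction $\tilde g$, then
$$\|u^+-\tilde u^+\|^2+\tfrac{\eta^2}2\|g-\tilde g\|^2\le\|u-\tilde u\|^2+9r^2 .$$
Part (c) also holds when one update is (2) and the other is exact, with the value of $r$ belonging to (2).

*Proof.* We use the identity
$$\|u-\tilde u\|^2=\|u^+-\tilde u^+\|^2+\eta^2\|g-\tilde g\|^2+2\eta\langle g-\tilde g,u^+-\tilde u^+\rangle. \tag{4}$$

*Exact updates.* Adding the optimality conditions of the two players gives (b). Taking $v=u$ in (b) yields
$$\eta\|g\|^2\le L_i(x,y^+)-L_i(x^+,y)\le G\eta\|g\|,$$
which is (a). Now add (b) for the two updates, with $v=\tilde u^+$ and $v=u^+$ respectively. By antisymmetry, the inner product in (4) is nonnegative. This gives (c).

*Updates of the form (2).* Part (a) follows from nonexpansiveness of the projection. Let $p_0=u$ and $p_{m+1}=u-\eta F_i(w_m)$, so that $w_m=\mathcal P_{\mathcal U}(p_m)$. We have $\|p_1-p_0\|\le\eta G$ and $\|p_{m+1}-p_m\|\le\eta\ell\|p_m-p_{m-1}\|$. Hence $\|p_M-p_{M-1}\|\le r$.

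Set $w=w_{M-1}$, $e=u^+-w$ and $\nu=p_M-u^+$. Then
$$\eta g=\eta F_i(w)+\nu,\qquad\|e\|\le r,\qquad\langle\nu,u^+-v\rangle\ge0\ \ (v\in\mathcal U),\qquad\langle\nu,e\rangle\le r^2/4. \tag{5}$$
Only the last relation needs proof. Since $\langle p_{M-1}-w,e\rangle\le0$,
$$\langle\nu,e\rangle\le\langle p_M-p_{M-1}-e,e\rangle\le r\|e\|-\|e\|^2\le r^2/4 .$$
Under Assumption 3.2, an exact update also satisfies (5), with $w=u^+$, $e=0$ and $\nu=\eta g-\eta F_i(u^+)$.

Part (b) follows from convex-concavity and (5):
$$\varphi_i(u^+,v)\le\varphi_i(w,v)+2Gr\le\langle F_i(w),w-v\rangle+2Gr\le\langle g,u^+-v\rangle+3Gr .$$

For (c), apply the third relation in (5) with $v=\tilde w$. This gives $\langle\nu,u^+-\tilde u^+\rangle\ge-\langle\nu,\tilde e\rangle$, and the symmetric inequality holds for $\tilde\nu$. By monotonicity of $F_i$,
$$\begin{aligned}\eta\langle g-\tilde g,u^+-\tilde u^+\rangle&\ge\eta\langle F_i(w)-F_i(\tilde w),e-\tilde e\rangle-\langle\nu,\tilde e\rangle-\langle\tilde\nu,e\rangle\\&=\eta\langle g-\tilde g,e-\tilde e\rangle-\langle\nu,e\rangle-\langle\tilde\nu,\tilde e\rangle\\&\ge-2r\eta\|g-\tilde g\|-r^2/2 .\end{aligned}$$
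Insert this in (4) and use $4r\eta\|g-\tilde g\|\le\frac{\eta^2}2\|g-\tilde g\|^2+8r^2$. ∎

Fix the starting point of an epoch with $N\le n$ updates. For a permutation $\sigma$, update $t$ uses component $\sigma(t)$. Denote its result by $u_t(\sigma)$ and its direction by $g_t(\sigma)$. For a transposition $\tau$ and a function $f$ of the permutation, define
$$\partial_\tau f(\sigma)=f(\sigma)-f(\sigma\circ\tau),\qquad \Pi_tf(\sigma)=\frac1n\sum_{j=1}^nf\big(\sigma\circ(t\,j)\big).$$
Here $(t\,t)$ is the identity. For uniform $\sigma$, we have $\mathbb E[\Pi_tf]=\mathbb E[f]$.

**Lemma A.2.** For every $\sigma$ and every transposition $\tau$,
$$\max_{t\le N}\|\partial_\tau u_t\|\le\eta B,\qquad\sum_{t=1}^N\|\partial_\tau g_t\|^2\le3B^2 .$$

*Proof.* Define $Z_t\ge0$ by
$$Z_t^2=\|\partial_\tau u_t\|^2+\frac{\eta^2}2\sum_{t'\le t,\ \tau(t')=t'}\|\partial_\tau g_{t'}\|^2 .$$
If $\tau(t)=t$, Lemma A.1(c) gives $Z_t^2\le Z_{t-1}^2+9r^2$. There are at most two other times, and at each of them Lemma A.1(a) gives $Z_t\le Z_{t-1}+2\eta G$. Since $Z_0=0$, induction yields $Z_t\le4\eta G+3r\sqrt t\le\eta B$. This proves the first claim. It also gives $\sum_t\|\partial_\tau g_t\|^2\le2B^2+8G^2\le3B^2$. ∎

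The next lemma is a permutation analogue of the $L^2$ bound for the Skorokhod integral (Nualart, 2006, Section 1.3).

**Lemma A.3.** For uniform $\sigma$, the vector $\zeta=\sum_{t=1}^N(g_t-\Pi_tg_t)$ satisfies $\mathbb E[\zeta]=0$ and $\mathbb E\|\zeta\|^2\le4NB^2$.

*Proof.* The first claim follows from $\mathbb E[\Pi_tg_t]=\mathbb E[g_t]$. For the second, expand
$$\mathbb E\|\zeta\|^2=\frac1{n^2}\sum_{t,t'\le N}\ \sum_{j,j'\le n}\mathbb E\langle\partial_{(t\,j)}g_t,\ \partial_{(t'j')}g_{t'}\rangle .$$
At most $4Nn^2$ terms have $\{t,j\}\cap\{t',j'\}\neq\emptyset$, and each is at most $4G^2$. After division by $n^2$, they contribute at most $16NG^2\le NB^2$.

In every other term, $\tau=(t\,j)$ and $\tau'=(t'j')$ commute. The operators $\partial_\tau$ and $\partial_{\tau'}$ then commute too. They are also self-adjoint, because $\sigma\mapsto\sigma\circ\tau$ is a measure-preserving involution. Therefore
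$$\mathbb E\langle\partial_\tau g_t,\partial_{\tau'}g_{t'}\rangle=\mathbb E\langle\partial_{\tau'}g_t,\partial_\tau g_{t'}\rangle\le\tfrac12\mathbb E\|\partial_{\tau'}g_t\|^2+\tfrac12\mathbb E\|\partial_\tau g_{t'}\|^2 .$$
By symmetry and Lemma A.2, these terms contribute at most
$$\frac1n\sum_{t'\le N}\sum_{j'\le n}\ \sum_{t\le N}\mathbb E\|\partial_{(t'j')}g_t\|^2\le3NB^2 .\qquad∎$$

### A.2 Proof of Theorems 4.1 and 4.2

Take the initial point of the algorithm as the origin, so that $\|v\|\le D$ on $\mathcal U$. Consider one epoch, conditionally on the earlier ones, and put $a_t=\langle g_t,u_t\rangle$.

Under $\sigma'=\sigma\circ(t\,j)$, update $t$ uses component $\sigma(j)$. Lemmas A.1(b) and A.2 give, for every $v\in\mathcal U$,
$$\varphi_{\sigma(j)}(u_t(\sigma),v)\le\langle g_t(\sigma'),u_t(\sigma')-v\rangle+3Gr+2\eta GB .$$
Average over $j\in[n]$ and use $3r\le\eta B$. We obtain
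$$\varphi(u_t,v)\le\langle g_t,u_t-v\rangle+(\Pi_ta_t-a_t)+\langle g_t-\Pi_tg_t,v\rangle+3\eta GB. \tag{6}$$
This holds for every permutation and every $v$. The first term telescopes, since
$$2\eta\langle g_t,u_t-v\rangle\le\|u_{t-1}-v\|^2-\|u_t-v\|^2 .$$

Sum (6) over all $T$ updates, apply convexity, and maximize over $v$. This gives
$$T\operatorname{Gap}(\bar u)\le\frac{D^2}{2\eta}+\sum_t(\Pi_ta_t-a_t)+D\Big\|\sum_s\zeta_s\Big\|+3\eta GBT,$$
where $\zeta_s$ is the vector of Lemma A.3 for epoch $s$. The second term has mean zero. The $\zeta_s$ are martingale differences, so $\mathbb E\|\sum_s\zeta_s\|^2\le4TB^2$. Hence
$$\mathbb E[\operatorname{Gap}(\bar u)]\le\frac{D^2}{2\eta T}+B\Big(3\eta G+\frac{2D}{\sqrt T}\Big).$$
Substituting $B$ proves Theorem 4.1 and the second entry of the minimum in Theorem 4.2.

For the first entry, run (2) and the exact method with the same indices and initial point. By Lemma A.1(c), their iterates stay within $3r\sqrt T$ of each other, and so do their outputs. Since $\operatorname{Gap}$ is $2G$-Lipschitz, the gaps differ by at most $6Gr\sqrt T$. Theorem 4.1 completes the proof. ∎

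### A.3 Proof of Proposition 4.5

In the notation of (5), both $w$ and $u^+$ lie within $\eta G$ of $u$. Therefore
$$\varphi_i(u,v)\le\langle F_i(w),w-v\rangle+2\eta G^2\le\langle g,u^+-v\rangle+4\eta G^2 .$$
Average over $i$ with $u=u_{t-1}$, and use $\varphi(u_t,v)\le\varphi(u_{t-1},v)+2\eta G^2$. This gives (6) with $6\eta G^2$ as the last term, and with $\Pi_t$ replaced by expectation conditional on the first $t-1$ indices. The vectors $g_t-\Pi_tg_t$ are now martingale differences with second moment at most $G^2$. Summing as in Subsection A.2 proves the claim. ∎

## B Postponed Proofs in Subsection 4.3

In Subsections B.1 and B.2 we assume the hypotheses of Theorem 4.6. Put
$$k=2\lceil12\log_2n\rceil,\qquad b=(n-1)^{-1/2},\qquad n_0=\lfloor n/5\rfloor .$$
Condition (3) and $q\le1/(50S)$ give $\sqrt n\ge1300S$. It follows that
$$n_0\ge n/6,\qquad 4\le k\le25\log_2n\le4n,\qquad kb\le q\le1/50 .$$

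### B.1 Technical Lemmas

**Encoding the order.** Let $H=\mathbb R\oplus H_1\oplus\dots\oplus H_n$, where the $H_j$ are separable infinite-dimensional Hilbert spaces. Choose linear isometries $U_j:H^{\otimes k}\to H_j$ and define $\Phi_j(\psi)=U_j(\psi^{\otimes k})$. Then
$$\langle\Phi_i(\psi),\Phi_j(\psi')\rangle=\mathbf 1\{i=j\}\,\langle\psi,\psi'\rangle^k .$$

A *history* $h$ is a sequence of distinct indices in $[n]$. Let $\psi_\emptyset$ be a unit vector in the first summand of $H$. With $\alpha=\sqrt{1-1/n}$, define for $j\notin h$
$$\psi_{hj}=\alpha\psi_h+n^{-1/2}\Phi_j(\psi_h)=\alpha\big(\psi_h+b\,\Phi_j(\psi_h)\big). \tag{7}$$
By induction, each $\psi_h$ is a unit vector, and it is orthogonal to $H_j$ whenever $j\notin h$. Put
$$K=\operatorname{conv}\big(\{0\}\cup\{\psi_h:\text{all }h\}\big),\qquad K_j=\operatorname{conv}\big(\{0\}\cup\{\psi_h:j\notin h\}\big).$$
These sets lie in the finite-dimensional span $E$ of the $\psi_h$. The space $E$ contains $\Phi_j(\psi_h)$ whenever $j\notin h$. All gradients in these variables are taken in $E$.

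The first lemma shows that one early index separates a trajectory from every history that omits it. The growth of the discrepancy resembles the divergence of correlations in deep random networks (Poole et al., 2016).

**Lemma B.1.** Let $\sigma$ be a permutation, and write $\psi_t=\psi_{\sigma(1)\cdots\sigma(t)}$. There is a unit vector $v\in E$, orthogonal to $\psi_\emptyset$, such that
$$\frac1n\sum_{t=1}^n\langle v,\psi_t\rangle\ge\frac1{30},\qquad \max_{\psi\in K_j}\langle v,\psi\rangle\le\frac1{\sqrt n}\quad\text{for all }j\in\{\sigma(1),\dots,\sigma(n_0)\}.$$

*Proof.* The vectors $\xi_t=\Phi_{\sigma(t)}(\psi_{t-1})$ are orthonormal and orthogonal to $\psi_\emptyset$. By (7),
$$\psi_t=\alpha^t\psi_\emptyset+n^{-1/2}\sum_{i\le t}\alpha^{t-i}\xi_i. \tag{8}$$
Take $v=n_0^{-1/2}\sum_{i=3n_0+1}^{4n_0}\xi_i$. Every $\langle v,\psi_t\rangle$ is nonnegative. For $t\ge4n_0$, it is at least $\sqrt{n_0/n}\,\alpha^n\ge1/5$, because $\alpha^n\ge1/2$. There are at least $n/6$ such times, which proves the first claim.

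Fix $j=\sigma(t_0)$ with $t_0\le n_0$. Define
$$Q_0=1,\qquad Q_t=\Big(1-\frac1n\Big)Q_{t-1}+\frac1nQ_{t-1}^k\,\mathbf 1\{t\ne t_0\}.$$
We show by induction on $t$ that $\langle\psi_t,\psi_h\rangle^2\le Q_t$ for every history $h$ that omits $j$. The case $t=0$ is clear.

The component of $\psi_h$ in $H_{\sigma(i)}$ has the form $c_i\Phi_{\sigma(i)}(\psi_{h'})$, where $h'$ is a prefix of $h$ and $0\le c_i\le n^{-1/2}$. The prefix also omits $j$, and $c_{t_0}=0$. With $c_0=\langle\psi_\emptyset,\psi_h\rangle$, we have $\sum_{i\ge0}c_i^2=1$. For $1\le i\le t$, the induction hypothesis gives
$$|\langle\xi_i,\psi_h\rangle|\le c_i\,Q_{i-1}^{k/2}. \tag{9}$$
By (8) and the Cauchy–Schwarz inequality,
$$\langle\psi_t,\psi_h\rangle^2\le\alpha^{2t}+\frac1n\sum_{i\le t,\ i\ne t_0}\alpha^{2(t-i)}Q_{i-1}^k=Q_t .$$
This completes the induction.

Put $\delta_t=1-Q_t$. This sequence is nondecreasing, and $\delta_{t_0}=1/n$. If $t>t_0$ and $\delta_{t-1}\le1/4$, then
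$$\delta_t-\delta_{t-1}=\frac{1-(1-\delta_{t-1})^k-\delta_{t-1}}n\ge\frac{\min\{k\delta_{t-1},1\}}{4n}. \tag{10}$$
Here we used $1-e^{-x}\ge\frac12\min\{x,1\}$ and $k\ge4$.

We claim that $\delta_{3n_0}\ge1/24$. We may assume $\delta_{3n_0}\le1/4$. If $k\delta_{2n_0}<1$, then (10) gives
$$\delta_{2n_0}\ge\frac1n\Big(1+\frac k{4n}\Big)^{n_0}\ge\frac{2^{k/24}}n\ge1,$$
a contradiction. So $k\delta_{2n_0}\ge1$, and (10) gives $\delta_{3n_0}\ge n_0/(4n)\ge1/24$.

For $i>3n_0$, we now have $Q_{i-1}^{k/2}\le e^{-k/48}\le n^{-1/2}$. By (9), $\langle v,\psi_h\rangle\le\sqrt{n_0}/n\le n^{-1/2}$. The bound extends to the convex hull $K_j$. ∎

**Detecting the last inner iteration.** Define
$$G_0=\frac1{10}\min\Big\{G,\frac D{\eta S\sqrt n}\Big\},\qquad s_0=\frac{\eta G_0}q,\qquad d=\frac{s_0q^{M-1}}2,\qquad \mu=qd,\qquad a=\frac\mu b .$$
Note that $\mu\le\eta G_0/2$.

Consider $S$ updates of the form (2) for the scalar function $qs^2/(2\eta)$ on $I=[(1-Sq)s_0,s_0]$, starting at $s_0$. They evaluate the derivative at $SM$ points. Let $s^\circ$ be the last of these points.

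**Lemma B.2.** Each of the first $SM-1$ evaluation points is at distance at least $d$ from $s^\circ$.

*Proof.* Without projection, an update starting at $s$ has inner iterates $s\theta_m$, where
$$\theta_0=1,\qquad\theta_{m+1}=1-q\theta_m,\qquad\text{so that}\quad\theta_m=\frac{1-(-q)^{m+1}}{1+q}.$$
For $m\ge1$ we have $1-q\le\theta_m\le1-q+q^2$. All iterates therefore lie in $[(1-q)^Ss_0,s_0]\subseteq I$, and the projection is inactive. The last update starts at some $\hat s\ge0.98s_0$, and $s^\circ=\hat s\theta_{M-1}$.

For an earlier point of the last update, that is, for $m<M-1$,
$$|\theta_m-\theta_{M-1}|\ge q^{M-1}\frac{1-q}{1+q}\ge0.9q^{M-1}.$$
If there are earlier updates, then $M\ge2$ by hypothesis. Their evaluation points are at least $\hat s(1-q)/\theta_M\ge\hat s(1-2q^2)$. This exceeds $s^\circ$ by at least $\hat s(q-3q^2)\ge0.9\hat sq^{M-1}$. In both cases the distance is at least $d$. ∎

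Let $\chi(t)=\max\{1-t^2,0\}^3$ and $\omega(s)=\chi((s-s^\circ)/d)^2$. Then $\omega(s^\circ)=1$, and $\omega$ vanishes at all earlier evaluation points. The function $\chi$ is $C^2$ with $|\chi'|\le2$ and $|\chi''|\le6$. Hence
$$0\le\omega\le1,\qquad|\omega'|\le4\sqrt\omega/d,\qquad-12/d^2\le\omega''\le20/d^2. \tag{11}$$

**The game.** Let $\mathcal X=\mathcal Y=I^n\times aK$, and write $x=(s,z)$ and $y=(s',z')$. Define the penalty
$$P_j(z)=\min_{\tilde z\in E}\Big\{\frac G{10}\operatorname{dist}(\tilde z,aK_j)+\frac\ell4\|z-\tilde z\|^2\Big\}.$$
As a Moreau envelope, $P_j$ is convex, $(G/10)$-Lipschitz and $(\ell/2)$-smooth. It is nonnegative and vanishes on $aK_j$, so its gradient vanishes there too. If $\operatorname{dist}(z,aK_j)\ge\rho$, then every $\tilde z$ is at distance at least $\rho/2$ from $z$ or from $aK_j$. In that case
$$P_j(z)\ge\min\{G\rho/20,\ \ell\rho^2/16\}. \tag{12}$$

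Finally, set
$$V_j(x)=\frac{qs_j^2}{2\eta}+P_j(z),\qquad W_j(x,y)=\frac{a\mu}\eta\,\omega(s_j)\,\big\langle z'/a,\ \Phi_j(z/a)\big\rangle,$$
$$L_j(x,y)=V_j(x)-V_j(y)+W_j(x,y)-W_j(y,x).$$

**Lemma B.3.** This problem satisfies Assumptions 3.1 and 3.2.

*Proof.* The interval $I$ has length $S\eta G_0$, and $2a\le\eta G_0\sqrt n$. Hence $\operatorname{diam}(\mathcal U)^2\le4nS^2\eta^2G_0^2\le D^2$.

For $\psi,\psi'\in K$, put $f(\psi,\psi')=\langle\psi',\Phi_j(\psi)\rangle$. The $H_j$-component of $\psi'$ has the form $\sum_hc_h\Phi_j(\psi_h)$, with $c_h\ge0$ and $\sum_hc_h\le b$. Therefore
$$f(\psi,\psi')=\sum_hc_h\langle\psi_h,\psi\rangle^k. \tag{13}$$
The exponent $k$ is even. On the unit ball, $\|\Phi_j\|\le1$ and the derivative of $\Phi_j$ has norm at most $k$. Thus, on $K\times K$,
$$0\le f\le b,\quad\|\nabla_\psi f\|\le kb,\quad\|\nabla_{\psi'}f\|\le1,\quad\|\nabla^2_{\psi\psi}f\|\le k^2b,\quad\|\nabla^2_{\psi\psi'}f\|\le k,\quad\nabla^2_{\psi'\psi'}f=0 .$$

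*Convex-concavity.* Fix $\psi'$. Let $f'$ and $f''$ be the derivatives of $f$ along a direction $\dot\psi$. By (13) and the Cauchy–Schwarz inequality, $f''\ge0$ and $(f')^2\le\frac k{k-1}ff''\le2ff''$. With (11), this gives
$$2|\omega'\dot sf'|\le\omega f''+32f\dot s^2/d^2 .$$
The second derivative of $\omega f$ along $(\dot s,\dot\psi)$ therefore satisfies
$$\omega f''+2\omega'\dot sf'+\omega''\dot s^2f\ge-44b\,\dot s^2/d^2 .$$
Since $ab=\mu=qd$, the corresponding second derivative of $W_j(\cdot,y)$ is at least $-44q^2\dot s^2/\eta\ge-q\dot s^2/\eta$. The quadratic in $V_j$ compensates for this, so $V_j+W_j(\cdot,y)$ is convex.

The term $W_j(y,x)$ is linear in $x$. Hence $L_j$ is convex in $x$. Since $L_j(x,y)=-L_j(y,x)$, it is concave in $y$.

*Gradient bound.* Recall that $kb\le q$. The gradients of $W_j$ in $s_j$, $z$ and $z'$ have norms at most $4q\mu/\eta$, $q\mu/\eta$ and $\mu/\eta$. So $\|\nabla W_j\|\le G_0$. Also $\|\nabla V_j\|\le G_0+G/10$. Therefore $\|\nabla L_j\|\le4G_0+G/5\le G$.

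*Smoothness.* The nonzero blocks of $\eta\nabla^2W_j$, up to transposition, obey the following bounds.

| Block | $s_js_j$ | $s_jz$ | $s_jz'$ | $zz$ | $zz'$ |
|---|---|---|---|---|---|
| Norm at most | $20q^2$ | $4qkb$ | $4q$ | $k^2b^2$ | $kb$ |

Their sum is at most $25q^2+5q\le6q$. The function $V_j(x)-V_j(y)$ is $(\ell/2)$-smooth. Hence $F_j$ is Lipschitz with constant $\ell/2+12q/\eta\le\ell$. ∎

### B.2 Proof of Theorem 4.6

**The trajectory.** Start both players at $(s_0\mathbf 1,a\psi_\emptyset)$. Consider any point with $x=y=(s,a\psi_h)$, and let $j\notin h$. There $\nabla P_j=0$. Moreover, $W_j(\cdot,y)$ is identically zero, because $\psi_h\perp H_j$. Both players' blocks of $F_j$ are therefore equal to
$$\Big(\frac q\eta s_je_j,\ -\frac\mu\eta\,\omega(s_j)\,\Phi_j(\psi_h)\Big), \tag{14}$$
where $e_j$ is the $j$th coordinate vector.

We use (14) inductively along the run. The two players remain equal. The coordinate $s_j$ changes only when component $j$ is used, and it follows the scalar iteration of Lemma B.2. Thus $\omega(s_j)=0$ at every evaluation of $F_j$, except the last one in epoch $S$, where $\omega(s_j)=1$. In particular, $z=a\psi_\emptyset$ throughout the first $S-1$ epochs.

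Suppose that an update in epoch $S$ starts from $z=a\psi_h$ and uses $j\notin h$. Its first $M-1$ inner iterations leave $z$ unchanged. By (7), the last one projects
$$a\psi_h+\mu\Phi_j(\psi_h)=\alpha^{-1}a\psi_{hj}$$
onto $aK$. The projection of this vector onto the ball of radius $a$ is $a\psi_{hj}$. This point belongs to the subset $aK$, so it is also the projection onto $aK$.

Let $\sigma$ be the permutation of epoch $S$. We have shown that the output has the form $\bar u=(\bar x,\bar x)$, with $z$-component
$$\bar z=a\Big(1-\frac1S\Big)\psi_\emptyset+\frac a{nS}\sum_{t=1}^n\psi_{\sigma(1)\cdots\sigma(t)} .$$
By Lemma B.1 and $\sqrt n\ge1300S$, at least $n/6$ indices $j$ satisfy
$$\operatorname{dist}(\bar z,aK_j)\ge a\Big(\frac1{30S}-\frac1{\sqrt n}\Big)\ge\frac a{60S}\ge\frac R{1260}. \tag{15}$$
The last step uses $a=\frac12\eta G_0q^{M-1}\sqrt{n-1}\ge SR/21$.

**The gap.** Let $V=\frac1n\sum_jV_j$ and $x^\star=((1-Sq)s_0\mathbf 1,0)$. This point minimizes both summands of every $V_j$. Also, $W_j$ vanishes when either argument is $x^\star$. Hence
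$$L(x,x^\star)=-L(x^\star,x)=V(x)-V(x^\star)\ge0,$$
and $(x^\star,x^\star)$ is a saddle point. By (12) and (15),
$$\Delta(\bar u)=2\big(V(\bar x)-V(x^\star)\big)\ge\frac2n\sum_jP_j(\bar z)\ge c\min\{GR,\ell R^2\}.\qquad∎$$

### B.3 Proof of Theorem 4.7

By rescaling, assume $G=D=1$. Then $\ell=1/\epsilon$ and $\epsilon\le1/4$.

**Upper bound.** Set
$$\gamma=10^{-3}\epsilon^{2/(2M-1)},\qquad\eta=\gamma\epsilon,\qquad T=\lceil2/(\gamma\epsilon^2)\rceil\le4/(\gamma\epsilon^2).$$
Then $\eta\ell=\gamma$. For every $n$, Theorem 4.2 bounds the expected gap by
$$\epsilon/4+12\gamma\epsilon+6\sqrt\gamma\,\epsilon+12\gamma^{M-1/2}\le\epsilon .$$

**Lower bound.** Suppose that, for every $n$, some step size guarantees $\mathbb E[\Delta(\bar u)]\le\epsilon$ after $T$ updates. We first use two linear problems in which $\mathcal Y$ is a single point.

Take $n=2T$, $\mathcal X=[0,n^{-1/2}]^n$ and $L_i=-x_i$, starting at $0$. Half of the coordinates are never updated. Hence $\Delta(\bar u)\ge1/\sqrt{8T}$ for every step size, and
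$$J:=8\epsilon^2T\ge1 .$$

From now on take $n=T\ge2$, and let $\eta$ be the corresponding step size. On $\mathcal X=[0,1]$, let every $L_i$ be linear with slope $\min\{1,1/(2\eta T)\}$, and start at $1$. All iterates are at least $1/2$, so $\Delta(\bar u)$ is at least half the slope. This forces $\eta T\ge1/(4\epsilon)$. Equivalently, $\eta\ell\ge2/J$ and $\eta\sqrt T\ge(2J)^{-1/2}$.

With $S=1$, the quantities in Theorem 4.6 therefore satisfy
$$q\ge\frac1{50J},\qquad R\ge(50J)^{-(M-1/2)} .$$

*Case 1: condition (3) holds.* Theorem 4.6 gives $c\min\{R,R^2/\epsilon\}\le\epsilon$, so $R\le\epsilon/c$. Hence
$$50J\ge(c/\epsilon)^{2/(2M-1)}\ge c^2\epsilon^{-2/(2M-1)},$$
which is the required bound on $T=J/(8\epsilon^2)$.

*Case 2: condition (3) fails.* We may assume $T\le\epsilon^{-4}$, since otherwise there is nothing to prove. Then
$$\frac1{50J}<\frac{26\log_2T}{\sqrt T}\le\frac{104\sqrt8\,\epsilon\log_2(1/\epsilon)}{\sqrt J}.$$
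So $J=\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$. This is the claim for $M=1$. It also implies the claim for $M\ge2$, because then $2/(2M-1)\le2/3$.

**Gradient evaluations.** The inequality $e^x\ge x$ gives $MA^{2/(2M-1)}\ge\ln A$. Hence $MT_M(\epsilon)=\Omega(A^2\log A)$ for every $M\ge2$, and the lower bound for $M=1$ is also at least of this order. The choice $M=\lceil\ln A\rceil$ attains it. ∎
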